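# Decentralized Variance Reduction for Pairwise Problems with Near-Optimal Data Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In AUC maximization, ranking and metric learning, each loss term involves two data records. When the records belong to different workers, some of them must be sent over the network. We determine how many, up to logarithmic factors, for general pairwise losses. With $N$ records, the answer is $\tilde\Theta(\min\{N,\epsilon^{-2}\})$ for smooth nonconvex losses, $\tilde\Theta(\min\{N,\sqrt\kappa+\sigma/\sqrt{\mu\epsilon}\})$ for smooth strongly convex problems, and $\tilde\Theta(\min\{N,\epsilon^{-1}\})$ for convex Lipschitz losses. The last bound improves quadratically on the $\epsilon^{-2}$ data exchanges of gossip methods. Our method combines recursive gradient differences with a table correction. It runs on any connected network, and a worker stores at most two foreign records at a time. The lower bounds hold even with unlimited memory, computation and messages.

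## 1 Introduction

We study the decentralized pairwise problem

$$\min_{x\in\mathbb R^d}F(x)\triangleq\frac1{N^2}\sum_{i=1}^N\sum_{j=1}^N f_{ij}(x).\tag{1.1}$$

There are $K\ge2$ workers, each owning $n$ of the $N=Kn$ records. The loss $f_{ij}$ can be evaluated only by a worker that holds both record $i$ and record $j$. We call a record *shared* once a copy of it leaves its owner. No similarity between the workers' datasets is assumed.

Eq. (1.1) includes AUC maximization, ranking and metric learning [4]. For AUC with the square loss, the pairs can be decoupled by a minimax reformulation [20], which Gao [10] solves with a decentralized method called DSGDA. A general loss offers no such reformulation, so records have to move.

Colin et al. [6] let the records travel by gossip. For convex Lipschitz losses, their rate corresponds to $O(\epsilon^{-2})$ exchanges, up to a bias term. Vogel et al. [18] repeatedly repartition the dataset and study the trade-off between accuracy and data movement. To our knowledge, the basic question behind these works has remained open: *how many records must be shared to solve Eq. (1.1) to accuracy $\epsilon$?*

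We answer it using the idea behind DSGDA. That method avoids full gradients by accumulating sampled gradient differences, starting from zero, and correcting them with a table that has one entry per record. In our setting, the owner of a record can compute a rough table entry from a few visiting records. The error of the table then multiplies the error of the sample, so $2m$ shared records are about as informative as $m^2$ independent pairs. Applying this correction to gradient differences on all dyadic time scales yields the optimal bounds. Our contributions are as follows.

- We give a method that broadcasts $\tilde O(\epsilon^{-2})$ records for smooth nonconvex losses, regardless of $N$. It needs a variance bound only at the initial point.
- We accelerate the method for convex losses. In the Lipschitz case it uses $\tilde O(\epsilon^{-1})$ records and $\tilde O(D/\epsilon)$ rounds on a network of diameter $D$.
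- We prove lower bounds on the number of shared records that match up to logarithmic factors in all three settings.

| Method | Nonconvex | Strongly convex | Convex Lipschitz |
|---|---|---|---|
| Gossip dual averaging [6] | – | – | $\epsilon^{-2}$ |
| Independent pairs (SPIDER [9], SGD) | $\epsilon^{-3}$ | $\kappa+(\mu\epsilon)^{-1}$ | $\epsilon^{-2}$ |
| Finite-sum methods [15, 2, 19] | $\sqrt N\epsilon^{-2}$ | $N+\sqrt{N\kappa}$ | $N+\sqrt N\epsilon^{-1}$ |
| Ours | $\epsilon^{-2}$ | $\sqrt\kappa+\min\{N,(\mu\epsilon)^{-1/2}\}$ | $\epsilon^{-1}$ |
| Lower bound | $\min\{N,\epsilon^{-2}\}$ | $\min\{N,\sqrt\kappa+(\mu\epsilon)^{-1/2}\}$ | $\min\{N,\epsilon^{-1}\}$ |

*Table 1: Records sent, omitting logarithms and other problem and network constants. Upper bounds count swaps or broadcasts with repetition. The lower bound counts distinct records, of which there are at most $N$. The second and third rows are direct adaptations of the cited methods. SPIDER assumes bounded variance everywhere. The third row treats $\frac1N\sum_i f_{ij}$ as one component, evaluated by broadcasting record $j$.*

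## 2 Related Work

### 2.1 Distributed Pairwise Learning

Gossip algorithms for estimating and minimizing pairwise averages were developed in [5, 6], and their analysis was refined in [7]. FeDXL [12] exchanges prediction scores through a server, which requires the loss to depend on the records only through such scores.

The closest work on estimation is by Gopalan et al. [11]. Their two-party debiasing protocol estimates a fixed bivariate expectation with communication proportional to $1/\epsilon$ instead of $1/\epsilon^2$. Lemma 1 below is a subsampled, vector-valued version of the same cancellation, and we do not claim that cancellation as new. It does not give our rates by itself. For example, inserting it into smoothed accelerated minibatch SGD gives $\epsilon^{-3/2}$ records for Lipschitz losses.

### 2.2 Variance Reduction

Table corrections come from SAGA [8], and recursive differences come from SARAH and SPIDER [17, 9]. ZeroSARAH [15] combines them to remove full gradients, and DSGDA [10] carries the combination to decentralized minimax problems. Nested and tree-structured differences appear in [21, 3].

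Our accelerated update builds on the negative momentum of Katyusha [2] and the snapshot anchoring of [1]. Those analyses use fresh noise in every iteration. Here the same noise persists for many iterations, so we anchor both iterate sequences on every time scale. The reduction for Lipschitz losses follows [19].

## 3 Decentralized Pairwise Variance Reduction Method

> **Algorithm 1: Decentralized Pairwise Variance Reduction (DPVR)**
>
> **Input:** $x_0$, iteration count $T$, top level $H\ge1$, sample sizes $m_0,\dots,m_H$.
>
> For $t=0,\dots,T-1$:
> 1. Form the anchors $w_t^0,\dots,w_t^H$ by Option I or Option II.
> 2. For $\ell=H,\dots,0$: if $2^\ell$ divides $t$, compute $u_t^\ell$ by Eq. (3.3) with fresh samples. Otherwise set $u_t^\ell=u_{t-1}^\ell$.
> 3. Sum the workers' contributions to obtain $v_t=\sum_{\ell=0}^H u_t^\ell$.
> 4. Update by Eq. (3.4) under Option I, or by Eq. (3.6) under Option II.

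### 3.1 Problem Setup

**Assumption 1.** *The workers form a connected undirected graph of diameter $D$ and have common randomness. In one round, an edge can carry one record and one vector in each direction.*

**Assumption 2.** *The losses are black boxes. Apart from the parameters of the problem class, information about them is obtained only by examining some $f_{ij}$ at a worker that holds records $i$ and $j$.*

We fix a spanning tree of depth at most $D$. For an array of vectors $\mathbf h=(h_{ij})$, write

$$\bar h=\frac1{N^2}\sum_{i,j}h_{ij},\qquad \|\mathbf h\|_{\rm av}^2=\frac1{N^2}\sum_{i,j}\|h_{ij}\|^2,\qquad \operatorname{Var}(\mathbf h)=\|\mathbf h\|_{\rm av}^2-\|\bar h\|^2.$$

Let $\mathbf g(x)=(\nabla f_{ij}(x))_{i,j}$, whose average is $\nabla F(x)$. Let $t_\ell=2^\ell\lfloor t/2^\ell\rfloor$.

### 3.2 Method

**Table correction.** For $1\le m<N$, draw independent uniform indices $i_a,j_b,i'_{ab},j'_{ab}$, where $a,b\in[m]$, and set

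$$\mathcal E_m(\mathbf h)=\frac1{m^2}\sum_{a,b=1}^m\Big(h_{i_a j'_{ab}}-h_{i_a j_b}+h_{i'_{ab}j_b}\Big).\tag{3.1}$$

Only the $2m$ records $i_a,j_b$ are broadcast. Every term contains one of them, so the owner of the term's other record can evaluate it. For $m\ge N$, we broadcast all records and set $\mathcal E_m(\mathbf h)=\bar h$.

To see the connection with DSGDA, give record $i$ the table entry $c_i=\frac1m\sum_b h_{ij_b}$. Averaging Eq. (3.1) over the primed indices gives

$$\frac1m\sum_{a=1}^m\Big(\frac1N\sum_{j=1}^N h_{i_aj}-c_{i_a}\Big)+\frac1N\sum_{i=1}^Nc_i.\tag{3.2}$$

This is the correction used in [10]: sampled components, minus their table entries, plus the table average. There an entry is inaccurate because it is old. Here it is inaccurate because it uses few partners. The primed indices subsample the long sums, so the table never has to be stored.

**Recursive differences.** The method keeps anchors $w_t^0=x_t,w_t^1,\dots,w_t^H$, where $w_t^\ell$ changes only when $2^\ell$ divides $t$. At those times it computes

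$$u_t^\ell=\mathcal E_{m_\ell}(\mathbf h_t^\ell),\qquad 
\mathbf h_t^\ell=\begin{cases}\mathbf g(w_t^\ell)-\mathbf g(w_t^{\ell+1}),&\ell<H,\\ \mathbf g(w_t^H),&\ell=H.\end{cases}\tag{3.3}$$

The averages $\bar h_t^\ell$ sum to $\nabla F(x_t)$. Each worker keeps its own contribution to each $u_t^\ell$ and communicates only their sum. Since all workers receive $v_t$, they hold the same iterates.

**Option I (nonconvex).** Set

$$w_t^\ell=x_{t_\ell},\qquad x_{t+1}=x_t-\frac{v_t}{2L}.\tag{3.4}$$

**Option II (strongly convex).** Let $\tau=\sqrt{\mu/(2L)}$. Let $p_\ell=2^{-\ell-1}$ for $\ell<H$ and $p_H=2^{-H}$, so that $\sum_\ell p_\ell=1$. The state is $s_t=(y_t,z_t)$, with $s_t=(x_0,x_0)$ for $t\le0$. Define

$$s_t^\ell=(y_t^\ell,z_t^\ell)=\frac1{2^\ell}\sum_{r=t_\ell-2^\ell+1}^{t_\ell}s_r,\qquad(\bar y_t,\bar z_t)=\sum_{\ell=0}^Hp_\ell s_t^\ell.\tag{3.5}$$

The anchors are $w_t^0=x_t$ and $w_t^\ell=y_t^\ell$ for $\ell\ge1$. The query point and the update are

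$$x_t=\frac{\bar y_t+\tau\bar z_t}{1+\tau},\qquad z_{t+1}=\frac{\bar z_t+\tau x_t-\tau v_t/\mu}{1+\tau},\qquad y_{t+1}=\frac{\bar y_t+\tau z_{t+1}}{1+\tau}.\tag{3.6}$$

With running sums, either option needs $O(H)$ vectors per worker.

## 4 Theoretical Analysis

### 4.1 Convergence Rate

Write $F^*=\inf F$. We consider three problem classes.

**Assumption 3.** *(Nonconvex) For all $x,x'$, $\|\mathbf g(x)-\mathbf g(x')\|_{\rm av}\le L\|x-x'\|$. Moreover, $F(x_0)-F^*\le\Delta$, $\operatorname{Var}(\mathbf g(x_0))\le\sigma^2$, and $2\epsilon^2\le L\Delta$.*

**Assumption 4.** *(Strongly convex) Each $f_{ij}$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex with minimizer $x^*$. Moreover, $F(x_0)-F^*\le\Delta$, $\operatorname{Var}(\mathbf g(x^*))\le\sigma^2$, and $4\epsilon\le\Delta$. We write $\kappa=L/\mu$.*

**Assumption 5.** *(Convex Lipschitz) Each $f_{ij}$ is convex and $G$-Lipschitz, $F$ has a minimizer within distance $R$ of $x_0$, and $2\epsilon\le GR$.*

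An $\epsilon$-solution $\hat x$ satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ under Assumption 3, and $\mathbb EF(\hat x)-F^*\le\epsilon$ otherwise. An oracle call evaluates the gradient of one $f_{ij}$, or its proximal map under Assumption 5.

**Theorem 1.** *Under Assumptions 1–3, run Option I with*

$$T=\lceil8L\Delta/\epsilon^2\rceil,\qquad H=\lceil\log_2\min\{N,T\}\rceil,\qquad m_\ell=\lceil\sqrt{2H}\rceil\,2^\ell\quad(\ell<H).$$

*Take $m_H=\max\{1,\lceil3\sigma/\epsilon\rceil\}$ if $T\le N$, and $m_H=N$ otherwise. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le\epsilon^2.$$

**Theorem 2.** *Under Assumptions 1, 2 and 4, run Option II with*

$$H=\lceil\log_2\min\{N,1/\tau\}\rceil,\qquad m_\ell=10\cdot2^\ell\quad(\ell<H),\qquad m_H=\Big\lceil10\sqrt\kappa+\frac{6\sigma}{\sqrt{\mu\epsilon}}\Big\rceil.$$

*Then, for every $T\ge0$,*

$$\mathbb EF(y_T)-F^*\le2\Delta\exp\Big(-\frac{\tau T}{4(H+2)}\Big)+\frac\epsilon2.$$

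To state the costs together, define

$$(P,S)=\begin{cases}(L\Delta/\epsilon^2,\ \sigma/\epsilon)&\text{under Assumption 3},\\ (\sqrt\kappa,\ \sigma/\sqrt{\mu\epsilon})&\text{under Assumption 4},\\ (GR/\epsilon,\ GR/\epsilon)&\text{under Assumption 5},\end{cases}$$

and let $P_N=\min\{N,P\}$ and $S_N=\min\{N,S\}$.

**Corollary 1.** *In each of the three classes, DPVR finds an $\epsilon$-solution using*

$$\tilde O(P+S_N)\ \text{record broadcasts},\qquad\tilde O(DP+S_N)\ \text{rounds},\qquad\tilde O(PP_N+S_N^2)\ \text{oracle calls}.$$

*In particular, it shares $\tilde O(\min\{N,P+S\})$ records. The hidden factors are $O(\log^{3/2}(2P_N))$, $O(\log^2(2P_N)\log(\Delta/\epsilon))$ and $O(\log^3P)$, respectively. Under Assumption 5, the method is applied to smoothed and regularized losses.*

### 4.2 Lower Bound

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Fix one of the three classes and its parameters, and suppose that $U=\min\{N,P+S\}\ge C$. Let a randomized algorithm obey Assumption 2 and return an $\epsilon$-solution on every instance of the class. Then, in the worst case, it shares at least $cU$ records and examines at least $cU^2$ pairs.*

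*This holds with unlimited memory, computation and messages, and even if examining a pair reveals the whole function. The hard instances have $d=1$ and $f_{ij}=f_{ji}$. In the two smooth classes, every $f_{ij}$ is $L$-smooth.*

**Remark 1.** The optimal number of shared records is therefore $\tilde\Theta(\min\{N,P+S\})$. When $P\le N$, Theorem 3 also shows that our number of oracle calls is near-optimal. When $P>N$, that number is $\tilde O(NP)$, the order attained by optimal single-machine methods for a sum of $N^2$ terms [14, 19].

**Remark 2.** Theorem 3 concerns general losses. Losses with a known decoupled structure may need no shared records. We claim no lower bound on rounds or on repeated broadcasts. Sharing few records is also not a privacy guarantee, since gradients can reveal information.

### 4.3 Proof Sketch

The standard deviation of Eq. (3.1) decays as $1/m$. At level $\ell$, the anchors are about $2^\ell$ steps apart, so about $2^\ell$ records reduce the error to the size of one step. This cost is paid once every $2^\ell$ iterations. Each level therefore costs $\tilde O(1)$ records per iteration, which gives the nonconvex result.

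For Theorem 2 we use the potential function

$$\Psi(y,z)=F(y)-F^*+\frac\mu2\|z-x^*\|^2.\tag{4.1}$$

The noise at level $\ell$ is correlated with the current iterate, but it has mean zero given the snapshot $z_t^\ell$. The averaging in Eq. (3.5) produces two negative terms for each level. One pays for replacing the iterate by the snapshot, and the other pays for the variance.

For Theorem 3 we hide an $s\times s$ matrix in the pairs that join two sets of workers. Sharing a record reveals at most one row or column, whereas solving the problem requires a constant fraction of the entries. Full proofs are in the Supplementary Materials.

## 5 Application to AUC Maximization

This section is analytical, and we report no experiments. Let $I_+$ and $I_-$ index the positive and negative records, with features $\|a_i\|\le1$. The hinge surrogate for AUC is

$$F(x)=\frac1{|I_+||I_-|}\sum_{i\in I_+}\sum_{j\in I_-}\max\{0,\,1-\langle x,a_i-a_j\rangle\}.$$

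Our upper-bound proofs are unchanged if first indices are drawn from $I_+$ and second indices from $I_-$. Each loss is $2$-Lipschitz and has an explicit proximal map. If a minimizer has norm at most $R$, then $\tilde O(R/\epsilon)$ shared records and $\tilde O(DR/\epsilon)$ rounds suffice. At the usual statistical accuracy $\epsilon=R/\sqrt N$, only $\tilde O(\sqrt N)$ records leave their owners. This holds even if no worker owns both a positive and a negative record.

## 6 Conclusion

We determined, up to logarithmic factors, the number of records that must be shared in decentralized pairwise optimization for three standard problem classes. Removing the logarithms, and replacing the spanning tree by asynchronous gossip, remain open.

## A Supplementary Materials

Define $e_t^\ell=u_t^\ell-\bar h_t^\ell$. The total error is then $e_t=v_t-\nabla F(x_t)=\sum_{\ell=0}^He_t^\ell$.

**Lemma 1.** *For every array $\mathbf h$ and every $m\ge1$,*

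$$\mathbb E\,\mathcal E_m(\mathbf h)=\bar h,\qquad\mathbb E\|\mathcal E_m(\mathbf h)-\bar h\|^2\le\frac{3\operatorname{Var}(\mathbf h)}{m^2}.$$

*Proof.* The error is zero for $m\ge N$. Otherwise, use the Hoeffding decomposition [13],

$$h_{ij}=\bar h+\alpha_i+\beta_j+\delta_{ij},\qquad\alpha_i=\frac1N\sum_jh_{ij}-\bar h,\qquad\beta_j=\frac1N\sum_ih_{ij}-\bar h.$$

Each of $\alpha,\beta,\delta$ has mean zero in each of its indices. Hence $\operatorname{Var}(\mathbf h)=\|\alpha\|_{\rm av}^2+\|\beta\|_{\rm av}^2+\|\delta\|_{\rm av}^2$. The terms $\alpha_{i_a}$ and $\beta_{j_b}$ cancel in Eq. (3.1), leaving

$$\mathcal E_m(\mathbf h)-\bar h=\frac1{m^2}\sum_{a,b}\big(\alpha_{i'_{ab}}+\beta_{j'_{ab}}+\delta_{i_aj'_{ab}}-\delta_{i_aj_b}+\delta_{i'_{ab}j_b}\big).$$

No two of these $5m^2$ terms depend on the same set of random variables. Given two terms, averaging over a variable that occurs in only one of them shows that they are orthogonal. The mean squared error is therefore $(\|\alpha\|_{\rm av}^2+\|\beta\|_{\rm av}^2+3\|\delta\|_{\rm av}^2)/m^2$. ∎

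The array $\mathbf h_t^\ell$ equals $\mathbf h_{t_\ell}^\ell$, which is determined before the sampling in iteration $t_\ell$. Thus $e_t^\ell$ has mean zero given all earlier samples, including those that determine $e_t^{\ell'}$ for $\ell'>\ell$. Consequently,

$$\mathbb E\|e_t\|^2=\sum_{\ell=0}^H\mathbb E\|e_t^\ell\|^2,\qquad\mathbb E\|e_t^\ell\|^2\le\frac3{m_\ell^2}\mathbb E\operatorname{Var}(\mathbf h_t^\ell).\tag{A.1}$$

**Lemma 2.** *An iteration that broadcasts $q$ records takes at most $q+4D$ rounds, and each worker keeps at most two foreign records between rounds. Computing one $u_t^\ell$ takes at most $2\min\{m_\ell,N\}$ broadcasts and $6\min\{m_\ell,N\}^2$ oracle calls.*

*Proof.* Number the records $r=1,\dots,q$. On its way from its owner to the root, record $r$ moves from depth $k$ to depth $k-1$ in round $r+D-k$. It then crosses all tree edges from depth $k-1$ to depth $k$ in round $r+D+k-1$. At any time, each depth holds at most one ascending and one descending record in transit. Every worker sees every broadcast record within $q+2D$ rounds and evaluates its terms as that record passes.

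Summing the contributions toward the root and returning $v_t$ takes $2D$ more rounds. Finally, Eq. (3.1) has $3m^2$ terms and the exact average has $N^2$ terms, each requiring at most two gradients. ∎

**Lemma 3.** *In the setting of Theorem 1,*

$$\sum_{t<T}\mathbb E\|e_t\|^2\le\frac{3L^2}2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2+\frac{T\epsilon^2}3.$$

*Proof.* For $\ell<H$, we have $t_\ell-t_{\ell+1}\in\{0,2^\ell\}$. Eq. (A.1), smoothness and the Cauchy–Schwarz inequality give

$$\mathbb E\|e_t^\ell\|^2\le\frac{3L^22^\ell}{m_\ell^2}\sum_{r=t_{\ell+1}}^{t_\ell-1}\mathbb E\|x_{r+1}-x_r\|^2.$$

A given $r$ occurs in this sum for at most $2^\ell$ values of $t$. Since $m_\ell^2\ge2H4^\ell$, summing over $t$ and over $\ell<H$ gives the first term of the claim.

If $T>N$, then $e_t^H=0$. If $T\le N$, then $2^H\ge T$, so $w_t^H=x_0$ throughout the run. In that case $\mathbb E\|e_t^H\|^2\le3\sigma^2/m_H^2\le\epsilon^2/3$. ∎

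**Lemma 4.** *In the setting of Theorem 2,*

$$(1+\tau)\mathbb E\Psi(s_{t+1})\le\sum_{\ell=0}^Hp_\ell\,\mathbb E\Psi(s_t^\ell)+\frac\tau4\mathbb E\Psi(s_t^H)+\frac{\tau\epsilon}3.$$

*Proof.* We omit the index $t$ and write $+$ for $t+1$. Define

$$b_\ell=F(y^\ell)-F(x)-\langle\nabla F(x),y^\ell-x\rangle\ge0,\qquad W=\sum_\ell p_\ell\|z_+-z^\ell\|^2.$$

By Eq. (3.6),

$$(1+\tau)(y_+-x)=\tau(z_+-\bar z)=(\bar y-x)+\tau(z_+-x).$$

Smoothness, together with $L\tau^2=\mu/2$ and $\|z_+-\bar z\|^2\le W$, gives

$$(1+\tau)F(y_+)\le\sum_\ell p_\ell\big(F(y^\ell)-b_\ell\big)+\tau\big(F(x)+\langle\nabla F(x),z_+-x\rangle\big)+\frac\mu4W.$$

By strong convexity and $\nabla F(x)=v-e$,

$$F(x)+\langle\nabla F(x),z_+-x\rangle\le F^*-\frac\mu2\|x-x^*\|^2+\langle v,z_+-x^*\rangle+\langle e,x^*-z_+\rangle.$$

The point $z_+$ minimizes the $(1+\tau)\mu$-strongly convex function

$$z\mapsto\tau\langle v,z\rangle+\frac{\tau\mu}2\|z-x\|^2+\frac\mu2\sum_\ell p_\ell\|z-z^\ell\|^2.$$

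Comparing its values at $z_+$ and $x^*$ yields

$$\tau\langle v,z_+-x^*\rangle\le\frac{\tau\mu}2\|x-x^*\|^2+\frac\mu2\sum_\ell p_\ell\|z^\ell-x^*\|^2-\frac\mu2W-\frac{(1+\tau)\mu}2\|z_+-x^*\|^2.$$

Combining the three inequalities, we obtain

$$(1+\tau)\Psi(s_+)\le\sum_\ell p_\ell\big(\Psi(s^\ell)-b_\ell\big)-\frac\mu4W+\tau\sum_\ell\langle e^\ell,x^*-z_+\rangle.$$

The snapshot $z^\ell$ is determined before $e^\ell$ is sampled, so $\mathbb E\langle e^\ell,x^*-z^\ell\rangle=0$. Young's inequality and $\tau^2/\mu=1/(2L)$ give

$$\tau\langle e^\ell,z^\ell-z_+\rangle\le\frac{\mu p_\ell}4\|z_+-z^\ell\|^2+\frac{\|e^\ell\|^2}{2Lp_\ell}.$$

Therefore

$$(1+\tau)\mathbb E\Psi(s_+)\le\sum_\ell p_\ell\,\mathbb E\big[\Psi(s^\ell)-b_\ell\big]+\sum_\ell\frac{\mathbb E\|e^\ell\|^2}{2Lp_\ell}.\tag{A.2}$$

It remains to bound the last sum. Every convex $L$-smooth function $f$ satisfies [16, Theorem 2.1.5]

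$$\|\nabla f(w)-\nabla f(w')\|^2\le2L\big(f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle\big).\tag{A.3}$$

Averaging over pairs gives $\|\mathbf g(w^\ell)-\mathbf g(x)\|_{\rm av}^2\le2Lb_\ell$ for $\ell\ge1$. The same bound holds for $\ell=0$, because $w^0=x$. Hence $\|\mathbf h^\ell\|_{\rm av}^2\le4L(b_\ell+b_{\ell+1})$ for $\ell<H$. For these levels $m_\ell=5/p_\ell$ and $p_\ell\le2p_{\ell+1}$, so Eq. (A.1) gives

$$\sum_{\ell<H}\frac{\mathbb E\|e^\ell\|^2}{2Lp_\ell}\le\frac6{25}\sum_{\ell<H}p_\ell\,\mathbb E[b_\ell+b_{\ell+1}]\le\frac{18}{25}\sum_{\ell\le H}p_\ell\,\mathbb Eb_\ell.$$

For the top level, Eq. (A.3) with $w'=x^*$ gives $\|\mathbf g(y^H)\|_{\rm av}^2\le2\sigma^2+4L\Psi(s^H)$. We also have $2^H\le2/\tau$, $m_H^2\ge50/\tau^2$ and $m_H^2\ge36\sigma^2/(\mu\epsilon)$. Thus

$$\frac{\mathbb E\|e^H\|^2}{2Lp_H}\le\frac{2^H}{m_H^2}\Big(\frac{3\sigma^2}L+6\,\mathbb E\Psi(s^H)\Big)\le\frac{\tau\epsilon}3+\frac\tau4\mathbb E\Psi(s^H).$$

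Substituting both bounds into Eq. (A.2) proves the lemma. ∎

**Lemma 5.** *Let $400\le Q\le N$. For each of the following two specifications, there are random symmetric $N\times N$ arrays $\xi^+$ and $\xi^-$ that meet it.*

*(a) The entries lie in $[-1,1]$, and the average of $\xi^\pm$ is exactly $\pm\beta$, for any prescribed $0<\beta\le1/Q$.*

*(b) A fixed fraction $\omega\ge Q^{-2}$ of the entries of $\xi^\pm$ equal $\pm1$, and the rest are zero.*

*These arrays can be chosen to have the following property. Let $f_{ij}=\phi(\cdot\,;\xi_{ij})$ for a fixed $\phi$. Suppose that an algorithm always shares at most $Q/250$ records, or always examines at most $Q^2/5000$ pairs. Then its output distributions under $\xi^+$ and $\xi^-$ are within total variation distance $1/2$.*

*Proof.* Let $s=\lfloor Q/18\rfloor$, so that $s\ge22$ and $s\ge Q/19$. Split the workers into two sets, each owning at least $N/3$ records. Choose disjoint groups of records $A_1,\dots,A_s$ from the first set and $B_1,\dots,B_s$ from the second, each of size $\lfloor N/(3s)\rfloor\ge N/(6s)$.

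Call $(A_a\times B_b)\cup(B_b\times A_a)$ the cell $(a,b)$. Each cell contains the same fraction $\omega\ge1/(18s^2)\ge Q^{-2}$ of all pairs. Our arrays are constant on each cell and zero outside the cells.

The two records of a pair in a cell have different owners. Examining that pair therefore requires sharing one of them. Whenever a record of $A_a$ or $B_b$ is shared, we may reveal the whole row $a$ or column $b$ of cells. Alternatively, we may reveal one cell for each examined pair. Since $Q/250\le s/12$ and $Q^2/5000\le s^2/12$, in either case the algorithm can be simulated by adaptively reading at most $s^2/12$ cells. Fix its internal randomness, and let it read exactly $\lfloor s^2/12\rfloor$ distinct cells.

For (b), put $\pm1$ in one uniformly random cell. The two runs coincide unless that cell is read, which has probability at most $1/12$.

For (a), assign signs to the $s^2$ cells uniformly at random, subject to their sum being $\pm s$. This is possible because $s^2$ and $s$ have the same parity. Multiply the signs by $\beta/(\omega s)$, which is at most $18s/Q\le1$. The average of the array is then $\pm\beta$.

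Suppose that $k\le s^2/12$ signs have been read and that their sum is $Z$. The next sign has conditional mean $\nu_\pm=(\pm s-Z)/(s^2-k)$. Hence $|\nu_\pm|\le2/11$ and $|\nu_+-\nu_-|\le24/(11s)$. The conditional Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is

$$\frac{(\nu_+-\nu_-)^2}{1-\nu_-^2}\le\frac5{s^2}.$$

By the chain rule, the total divergence is at most $5/12$. Pinsker's inequality bounds the total variation distance by $\sqrt{5/24}<1/2$. Averaging over the internal randomness preserves both bounds. ∎

We now prove the main results from these lemmas.

**Proof of Theorem 1.** Assumption 3 implies that $F$ is $L$-smooth. Using Eq. (3.4) and the identity $2\langle\nabla F(x_t),v_t\rangle=\|\nabla F(x_t)\|^2+\|v_t\|^2-\|e_t\|^2$, we get

$$F(x_{t+1})\le F(x_t)-\frac{\|\nabla F(x_t)\|^2}{4L}-\frac L2\|x_{t+1}-x_t\|^2+\frac{\|e_t\|^2}{4L}.$$

Summing over $t$ and applying Lemma 3 gives

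$$\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le4L\Delta+\frac{T\epsilon^2}3\le T\epsilon^2.\qquad∎$$

**Proof of Theorem 2.** Let $\rho=\tau/(4(H+2))$. We show by induction that

$$\mathbb E\Psi(s_t)\le2\Delta e^{-\rho t}+\epsilon/2$$

for every integer $t$. For $t\le0$, this follows from $\frac\mu2\|x_0-x^*\|^2\le F(x_0)-F^*\le\Delta$.

Assume the claim up to time $t\ge0$, and put $A=2\Delta e^{-\rho(t+1)}$. The snapshot $s_t^\ell$ averages states $s_r$ with $t+1-2^{\ell+1}\le r\le t$. The function $\Psi$ is convex, and $\rho2^{\ell+1}\le1/(H+2)\le1/3$. Therefore

$$\mathbb E\Psi(s_t^\ell)\le Ae^{\rho2^{\ell+1}}+\frac\epsilon2\le A(1+\rho2^{\ell+2})+\frac\epsilon2.$$

In particular, $\mathbb E\Psi(s_t^H)\le2A+\epsilon/2$. Moreover, $\sum_\ell p_\ell\,\rho2^{\ell+2}=2\rho(H+2)=\tau/2$. Lemma 4 now gives

$$(1+\tau)\mathbb E\Psi(s_{t+1})\le A\Big(1+\frac\tau2\Big)+\frac\epsilon2+\frac\tau4\Big(2A+\frac\epsilon2\Big)+\frac{\tau\epsilon}3\le(1+\tau)\Big(A+\frac\epsilon2\Big).$$

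This completes the induction. The theorem follows from $F(y_T)-F^*\le\Psi(s_T)$. ∎

**Proof of Corollary 1.** Level $\ell$ is computed $\lceil T/2^\ell\rceil$ times, which is at most $2T/2^\ell$ when $2^\ell\le T$. We apply Lemma 2 to each computation. The number of rounds is at most the number of broadcasts plus $4DT$. In both theorems, $2^H=O(P_N)$.

*Nonconvex case.* Return a uniformly random iterate among $x_0,\dots,x_{T-1}$, where $T=O(P)$. The levels below $H$ use $O(TH^{3/2})$ broadcasts and $O(TH2^H)$ oracle calls. If $T\le N$, the top level is computed once, using $O(1+S_N)$ broadcasts and $O(1+S_N^2)$ calls. If $T>N$, it is computed at most $2T/N$ times, using $O(T)$ broadcasts and $O(TN)=O(TP_N)$ calls in total.

*Strongly convex case.* Take $T=\lceil\rho^{-1}\ln(4\Delta/\epsilon)\rceil=O(HP\log(\Delta/\epsilon))$, which is at least $2^H$. The levels below $H$ use $O(TH)$ broadcasts and $O(T2^H)$ calls. If $N\le1/\tau$, then $2^H\ge N$, and the top level uses $O(T)$ broadcasts and $O(TP_N)$ calls. Otherwise $2^H\ge1/\tau$, and the top level is computed at most $2\tau T=O(H\log(\Delta/\epsilon))$ times. Each such computation has $\min\{m_H,N\}=O(P_N+S_N)$.

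*Lipschitz case.* Let $\lambda=\epsilon/(2G^2)$ and $\mu=\epsilon/(2R^2)$. The Moreau envelope

$$f_{ij}^\lambda(x)=\min_{x'}\Big\{f_{ij}(x')+\frac{\|x'-x\|^2}{2\lambda}\Big\}$$

is convex, $G$-Lipschitz and $\lambda^{-1}$-smooth. It lies between $f_{ij}-\lambda G^2/2$ and $f_{ij}$, and its gradient costs one proximal call.

Let $\tilde F$ be the average of the losses $f_{ij}^\lambda(x)+\frac\mu2\|x-x_0\|^2$. These losses satisfy Assumption 4 at accuracy $\epsilon/2$, with

$$\kappa=1+4P^2,\qquad\sigma=G,\qquad\Delta=\frac{G^2}{2\mu}=P^2\epsilon,\qquad\frac{\sigma}{\sqrt{\mu\epsilon/2}}=2P.$$

We have $F\le\tilde F+\epsilon/4$ and $\min\tilde F\le F^*+\epsilon/4$. An $(\epsilon/2)$-solution for $\tilde F$ is therefore an $\epsilon$-solution for $F$, and the preceding case gives the costs. ∎

**Proof of Theorem 3.** Let $Q=\frac1{16}\min\{N,\max\{P,S\}\}$. Then $Q\ge U/32$, and $Q\ge400$ if we take $C=12800$. Suppose that the algorithm obeys either budget in Lemma 5. We derive a contradiction.

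In each construction below, $x_0=0$ and the objective $F_\pm$ depends only on the sign of the array. Let $E_\pm(x)$ be the error measure, namely $F_\pm'(x)^2$ or $F_\pm(x)-\min F_\pm$. Suppose that $E_+(x)+E_-(x)\ge\theta$ for all $x$. By Lemma 5, the two expected errors then sum to at least $\theta/2$. Hence some instance has expected error at least $\theta/4$.

1. *Nonconvex, $S\ge P$.* Use Lemma 5(a) with $\beta=2/S$ and $\phi(x;\xi)=\frac L2x^2+\sigma\xi x$. The variance is at most $\sigma^2$, and the initial gap is $2\epsilon^2/L\le\Delta$. Since $F_\pm'(x)=Lx\pm2\epsilon$, we may take $\theta=8\epsilon^2$.

2. *Nonconvex, $P>S$.* Use Lemma 5(a) with $\beta=16/P$ and $\phi(x;\xi)=\frac L4(2\beta+\xi)x^2-4\epsilon x$. Each loss is $L$-smooth, and the variance at $0$ is zero. The two objectives have second derivatives $\gamma$ and $3\gamma$, where $\gamma=L\beta/2$. Their initial gaps are at most $8\epsilon^2/\gamma=\Delta$. Minimizing $(\gamma x-4\epsilon)^2+(3\gamma x-4\epsilon)^2$ gives $\theta=6.4\epsilon^2$.

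3. *Strongly convex, $S\ge P$.* Use Lemma 5(a) with $\beta=\sqrt8/S$ and $\phi(x;\xi)=\frac\mu2x^2+\sigma\xi x$. The variance is at most $\sigma^2$, and the initial gap is $4\epsilon\le\Delta$. Here $E_\pm(x)=(\mu x\pm\sigma\beta)^2/(2\mu)$, so $\theta=8\epsilon$.

4. *Strongly convex, $P>S$.* Use Lemma 5(b) with $\phi(x;\xi)=\frac{\mu}{2\omega}\xi^2(x-r\xi)^2$, where $r^2=8\epsilon/\mu$. Each loss is convex, with smoothness constant at most $\mu Q^2\le L$. We have $F_\pm(x)=\frac\mu2(x\mp r)^2$, and all component gradients vanish at the minimizer. The initial gap is $4\epsilon$, and $\theta=8\epsilon$.

5. *Lipschitz.* Use Lemma 5(a) with $\beta=8/P$ and $\phi(x;\xi)=\frac G2\big(\xi x+\max\{|x|-R,0\}\big)$. Each loss is convex and $G$-Lipschitz. The minimizer of $F_\pm$ is $\mp R$, with value $-G\beta R/2$. Hence $\theta=G\beta R=8\epsilon$.

In every use of Lemma 5(a), $\beta\le1/Q$ as required. In every case, $\theta/4$ exceeds the permitted error, which is a contradiction. The algorithm must therefore exceed both budgets in the worst case, and the theorem follows from $Q\ge U/32$. ∎
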